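# Prox-Regularity of Weighted Sums without a Constraint Qualification

Claude

*Autonomous unpublished manuscript*

Under a constraint qualification, every positive combination of prox-regular functions is prox-regular, by the sum rule of Poliquin and Rockafellar. We determine which weights can fail when the qualification is dropped. For l.s.c. functions $f_1,\dots,f_m$ on $\mathbb R^n$, the positive weights for which $\sum t_if_i$ has the subgradient $0$ at a given point, but is not prox-regular for it, form a $G_\delta$ cone. Conversely, for $m\ge2$ every $G_\delta$ cone arises from strongly amenable functions on $\mathbb R^m$. For instance, there are two such functions on the plane with $tf_1+f_2$ prox-regular exactly when $t>0$ is rational. The summands can have the form $-F_i^\alpha$, with $0<\alpha<1$, where the $F_i$ vanish at the point and any $m-1$ of their gradients there are independent. In this class we find the exact smoothness threshold: every $G_\delta$ cone occurs with $F_i\in\mathcal C^{2,\beta}$ if $\beta<1-\alpha$, whereas for $\beta=1-\alpha$ either all weights fail or none does.

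*Keywords:* Prox-regular, strongly amenable, pln, sum rule, constraint qualification, proximal mapping

*Mathematics Subject Classification:* Primary 49J52; Secondary 49J53, 90C31

## 1. Introduction

Extended-real-valued functions will be proper and l.s.c. We write $\partial f$ and $\partial^\infty f$ for the limiting and horizon subdifferentials, as in [10].

**Definition 1.1.** A function $f$ on $\mathbb R^n$ is *prox-regular* at $\bar x$ for $\bar v\in\partial f(\bar x)$ if, for some $\epsilon,r>0$,
$$f(x')\ge f(x)+\langle v,x'-x\rangle-\frac r2|x'-x|^2\tag{1}$$
whenever $v\in\partial f(x)$ and each of $|x-\bar x|$, $|x'-\bar x|$, $|f(x)-f(\bar x)|$, $|v-\bar v|$ is less than $\epsilon$. It is *pln* (primal-lower-nice) at $\bar x$ if, for some $c$, (1) holds with $r=c(1+|v|)$ for all $x,x'$ near $\bar x$ and all $v\in\partial f(x)$.

When no point is named, prox-regularity is meant at every point and for every subgradient. The basic examples are the *strongly amenable* functions. Near $\bar x$ these have the form $g\circ F$, with $g$ convex, $F$ of class $\mathcal C^2$, and $N_{\operatorname{dom}g}(F(\bar x))\cap\ker\nabla F(\bar x)^*=\{0\}$. Strongly amenable functions are pln [7], and pln functions are prox-regular.

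Prox-regularity originates in [8]. Poliquin and Rockafellar [9] proved that sums and smooth compositions preserve it under a qualification on horizon subgradients. Hare and Planiden [3] treated finitely many summands and variable weights, and Benko and Rockafellar [2] obtained a rule for partial subgradients. For a convex outer function that is Lipschitz on its domain, the qualification can be relaxed to an error bound for the domain. That bound gives the chain rule with bounded multipliers [6], and hence prox-regularity.

Some hypothesis is known to be needed, already for indicator functions [1]. Weights have no effect on indicators, however, and the hypotheses just mentioned are unchanged when the summands are multiplied by positive constants. One might hope that prox-regularity of a sum of well-behaved functions is likewise independent of the weights, or at least stable under small changes in them. We show that it can depend on them in any way that a general topological restriction allows.

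In Section 2 we recall the sum rule and prove that restriction: the weights that fail form a $G_\delta$ cone. In Section 3 we realize every such cone with strongly amenable summands. The qualification is violated at only one point, and the error bound for the domain holds. We can also arrange that the subdifferential sum formula holds exactly, or that the summands obey any given modulus of continuity $\omega$ with $\omega(s)/s\to\infty$ on their domains. Thus no condition that is invariant under rescaling of the summands can characterize prox-regularity of a sum, and the Lipschitz assumption that accompanies the error bound cannot be replaced by a weaker modulus. In Section 4 we show that the smoothness in our examples with power functions is optimal. We know of no earlier description of the possible sets of weights.

## 2. Sums of prox-regular functions

Let $f_1,\dots,f_m$ be finite at $\bar x$. The constraint qualification at $\bar x$ is
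$$v_i\in\partial^\infty f_i(\bar x),\quad v_1+\dots+v_m=0\quad\Longrightarrow\quad v_1=\dots=v_m=0.\tag{2}$$

**Theorem 2.1** ([9, Thm. 3.2]; see [3] for $m>2$). *Assume (2) and let $\bar v\in\partial(\sum f_i)(\bar x)$. Suppose that, in every decomposition $\bar v=\sum v_i$ with $v_i\in\partial f_i(\bar x)$, each $f_i$ is prox-regular at $\bar x$ for $v_i$. Then $\sum f_i$ is prox-regular at $\bar x$ for $\bar v$.*

We also use two facts from [10, 10.6, 10.25, 10.26]. If $f=g\circ F$ is a strongly amenable representation at $x$, then
$$\partial f(x)=\nabla F(x)^*\partial g(F(x)),\qquad \partial^\infty f(x)=\nabla F(x)^*N_{\operatorname{dom}g}(F(x)).\tag{3}$$
Under (2), a sum of strongly amenable functions is strongly amenable, and its subdifferential is the sum of the subdifferentials.

For $t\in(0,\infty)^m$ put $f^t=\sum t_if_i$. The *failure set* of $f_1,\dots,f_m$ at $\bar x$ consists of the $t$ such that $0\in\partial f^t(\bar x)$ but $f^t$ is not prox-regular at $\bar x$ for $0$. It is a cone, by which we mean that it is invariant under multiplication by positive scalars.

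Say that $f$ has *property* (P) at $\bar x$ if the requirement (1) in the definition of prox-regularity holds for $\bar v=0$, whether or not $0\in\partial f(\bar x)$. If $0\notin\partial f(\bar x)$, it holds vacuously for small $\epsilon$, since $\partial f$ is closed under $f$-attentive convergence. The failure set is therefore the set of $t$ for which $f^t$ lacks (P). By passage to the limit, it is enough to verify (P) for proximal subgradients, or for regular ones.

**Theorem 2.2.** *The failure set of any proper l.s.c. functions $f_1,\dots,f_m$ on $\mathbb R^n$, at a point where all are finite, is a $G_\delta$ set.*

**Proof.** It suffices to show that, for each integer $j\ge1$, the weights for which (P) holds with $\epsilon=1/j$ and $r=j$ form a relatively closed subset of $(0,\infty)^m$. Let such weights $t^k$ converge to $t\in(0,\infty)^m$. Take $x,x'$ and a proximal subgradient $v$ of $f^t$ at $x$ that satisfy the four strict bounds in Definition 1.1. For some $M$ and some closed ball $B$ centered at $x$, the function
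$$h=f^t-\langle v,\cdot-x\rangle+M|\cdot-x|^2$$
satisfies $h\ge h(x)+|\cdot-x|^2$ on $B$.

Define $h^k$ in the same way with $t^k$, and let $x^k$ minimize it over $B$. Each $f_i$ is bounded below on $B$, so on the common domain in $B$ we have $|f^{t^k}-f^t|\le\eta_k(1+|f^t|)$ with $\eta_k\to0$. From $h^k(x^k)\le h^k(x)$ it follows first that $f^t(x^k)$ is bounded, and then that $h(x^k)\le h(x)+o(1)$. Hence $x^k\to x$ and $f^{t^k}(x^k)\to f^t(x)$.

For large $k$, the vector $v^k=v-2M(x^k-x)$ belongs to $\partial f^{t^k}(x^k)$, and (1) applies to $f^{t^k}$ at $(x^k,x',v^k)$. Its limit is (1) for $f^t$. □

## 3. Sums with a prescribed failure set

Call an l.s.c. convex function $\theta$ on $\mathbb R$ *admissible* if its domain is $[0,\infty)$, $\theta(0)=0$, it is $\mathcal C^2$ on $(0,\infty)$, and for some $\alpha\in(0,1)$ and $K>0$,
$$\lim_{s\searrow0}\theta'(s)=-\infty,\qquad \theta''(s)\le Ks^{\alpha-2}\quad(0<s\le1).$$
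Examples are $-s^\alpha$ and $s\log s$, with the value $+\infty$ for $s<0$. We write $\gamma=-\theta'$, which is nonincreasing.

**Theorem 3.1.** *Let $m\ge2$, let $\theta$ be admissible, and let $T\subset(0,\infty)^m$ be a $G_\delta$ cone. There are $\mathcal C^2$ functions $F_1,\dots,F_m$ on $\mathbb R^m$, vanishing at $0$ and all but the last linear, such that the functions $f_i=\theta\circ F_i$ and their common domain $D$ have the following properties.*

*(a) Each $f_i$ is strongly amenable throughout its domain, and (2) holds on $D\setminus\{0\}$. Any $m-1$ of the vectors $\nabla F_i(0)$ are linearly independent. For some $\kappa$ and all $z$,*
$$\operatorname{dist}(z,D)\le\kappa\sum_i\max\{-F_i(z),0\}.$$

*(b) For every $t\in(0,\infty)^m$, $\partial f^t(0)=\{0\}\times\mathbb R^{m-1}$.*

*(c) If $t\notin T$, then $f^t$ is pln at every point of $D$.*

*(d) If $t\in T$, then $f^t$ is not prox-regular at $0$ for any subgradient.*

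*In particular, the failure set at $0$ is $T$. If $\theta(s)=-s^\alpha$, the $F_i$ can be chosen of class $\mathcal C^{2,\beta}$ for all $\beta<1-\alpha$ simultaneously.*

The domain will be a thin cusp. The gradient of $f^t$ is large except near a curve in the cusp, whose position depends on $t$. We add small bumps to $F_m$, placed so that this curve meets infinitely many of them exactly when $t\in T$. Encoding a $G_\delta$ set by infinitely repeated covers is the classical device of condensation of singularities.

**Proof.** We normalize $t_m=1$ and regard $t$ as a point, and $T$ as a $G_\delta$ subset, of $\Omega=(0,\infty)^{m-1}$. Constants $C$ may depend on $t$, but not on the points, subgradients or indices $k$ under consideration.

*Step 1: a sequence of cubes.* Let $Q(a,r)$ be the closed ball of radius $r$ about $a$ in the maximum norm. There are cubes with $r_k\le1$ and $Q(a_k,6r_k)\subset\Omega$ such that
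$$\begin{aligned}t\in T&\ \Longrightarrow\ t\in Q(a_k,r_k)\text{ for infinitely many }k,\\ t\notin T&\ \Longrightarrow\ t\in Q(a_k,6r_k)\text{ for only finitely many }k.\end{aligned}\tag{4}$$
Indeed, write $T=\bigcap G_j$ with $G_j\subset\Omega$ open and decreasing. Cover each $G_j$, in the manner of Whitney, by countably many cubes whose sixfold enlargements lie in $G_j$ and are locally finite there. Then enumerate all the cubes of all these covers. If $T$ is empty, use no cubes and take $b=0$ below.

*Step 2: the functions.* Write $z=(x,y)\in\mathbb R\times\mathbb R^{m-1}$. Fix an even integer $N$ with $N\alpha\ge2$, and $x_0\in(0,1]$ with $\gamma(x_0^N)>0$. Integration of the bound on $\theta''$ gives
$$0<\gamma(s)\le Cs^{\alpha-1},\qquad -Cs^\alpha\le\theta(s)\le0\qquad(0<s\le x_0^N).$$
We set
$$F_i(z)=y_i\quad(i<m),\qquad F_m(z)=x^N-\sum_{i<m}y_i+b(z),\qquad b=\sum_kb_k,$$
with $b_k$ to be chosen. Where $|x|\le x_0$ and all $F_i$ are positive, put
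$$\rho_i(z)=\Big(1-\frac{\partial b}{\partial y_i}(z)\Big)\frac{\gamma(F_m(z))}{\gamma(y_i)}\qquad(i<m).$$

Given $x_k\in(0,x_{k-1}/2]$, let $w_k=x_k^N$ and $\epsilon_k=k/\gamma(w_k)$. On the open simplex $\{y: y_i>0,\ \sum y_i<w_k\}$ define
$$\tau_k(y)=\Big(\gamma\big(w_k-\textstyle\sum_jy_j\big)\big/\gamma(y_i)\Big)_{i<m}.$$
Inverse images under $\tau_k$ of compact subsets of $\Omega$ are compact. To see this, note that one of the $m$ numbers $y_1,\dots,y_{m-1},w_k-\sum y_j$ is at least $w_k/m$. If the ratios of their $\gamma$-values are bounded, then all these values are bounded, and the numbers stay away from zero.

We can therefore choose a smooth, compactly supported $\chi_k\ge0$ that equals $1$ near $\tau_k^{-1}(Q(a_k,3r_k))$ and has its support in $\tau_k^{-1}(Q(a_k,4r_k))$. Fix a smooth $\phi\ge0$ supported in $[-1,1]$ with $\phi'(0)=0$ and $\phi''(0)=-1$. For $0<\ell_k\le x_k/4$ let
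$$b_k(x,y)=-\epsilon_k\ell_k^2\,\phi\Big(\frac{x-x_k}{\ell_k}\Big)\chi_k(y),\qquad S_k=[x_k-\ell_k,x_k+\ell_k]\times\operatorname{supp}\chi_k.$$
The $x$-intervals of the sets $S_k$ are disjoint, and $b_k\le0$. We require $\epsilon_k\le r_k$ and, on $S_k$,
$$|b_k|+|\nabla b_k|\le\tfrac12x^N,\qquad |\nabla^2b_k|\le2^{-k}r_k,\qquad F_m>0,\qquad |\rho(z)-\tau_k(y)|_\infty\le r_k.\tag{5}$$
First choose $x_k$ so small that $\epsilon_k(1+\max|\phi''|)\le2^{-k}r_k$, and fix $\chi_k$. As $\ell_k\to0$, the function $b_k$, its gradient, and all its second derivatives except $\partial_x^2b_k$ tend uniformly to zero. Thus (5) holds for small $\ell_k$. The series for $b$ then converges in $\mathcal C^2$.

For $\theta(s)=-s^\alpha$ we make the choice differently. Now $\tau_k(y)$ depends only on $y/w_k$, so we can take $\chi_k(y)=\hat\chi_k(y/w_k)$ with $\hat\chi_k$ independent of $x_k$. Take $\ell_k=w_k$. Then
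$$b_k(x,y)=\epsilon_kw_k^2\,B_k\Big(\frac{x-x_k}{w_k},\frac y{w_k}\Big),\qquad \epsilon_k=\frac k\alpha w_k^{1-\alpha},$$
where $B_k$ is smooth, compactly supported and independent of $x_k$.

Keep $k$ fixed and let $x_k\to0$. The derivatives of $b_k$ of order $j$ are $O(w_k^{3-\alpha-j})$, and $x^N/w_k\to1$ uniformly on $S_k$. By homogeneity of $\gamma$, all our requirements eventually hold. The $\beta$-Hölder seminorm of $\nabla^2b_k$ is $O(w_k^{1-\alpha-\beta})$, so we can also make it at most $2^{-k}$ for all $0<\beta\le1-\alpha-1/k$. This gives $b\in\mathcal C^{2,\beta}$ for every $\beta<1-\alpha$.

*Step 3: proof of (a) and (b).* Since $b\le0$ and all $F_i$ are positive on each $S_k$,
$$D=\{(x,y): y\ge0,\ \textstyle\sum y_i\le x^N\},$$
and $\operatorname{int}D$ is the set where all $F_i$ are positive. Wherever some $F_i$ vanishes we have $\nabla b=0$, so any $m-1$ of the gradients are independent there. All the $F_i$ vanish together only at $0$. The error bound follows from Hoffman's bound [4] for the linear system in $y$ that defines $D$, whose matrix is independent of $x$, together with $b\le0$. This proves (a).

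From now on $|x|<x_0$. On $D$ we have $0\le F_i\le x^N$, and hence
$$-Cx^2\le f^t(z)\le0,\qquad |y|\le x^2.\tag{6}$$
Because $\partial\theta(0)=\emptyset$, (3) shows that $f^t$ has no subgradients at boundary points of $D$ other than $0$. At an interior point put $\mu=\gamma(F_m(z))$. The gradient $v=(v_0,v_1,\dots,v_{m-1})$ of $f^t$ is given by
$$v_0=-\mu\big(Nx^{N-1}+\partial_xb\big),\qquad v_i=\gamma(y_i)(\rho_i-t_i).\tag{7}$$
Since $|\nabla b|\le1/2$, it follows that
$$\mu\le2\big(|v|+t_i\gamma(y_i)\big)\qquad(i<m).\tag{8}$$

The largest $F_j(z)$ is at least $x^N/(2m)$, so $\gamma(F_j(z))\le C|x|^{N(\alpha-1)}$. If $j=m$ this bounds $\mu$ directly, and otherwise we use (8). As $N\alpha\ge2$, we obtain in both cases
$$\mu|x|^{N-2}\le C(1+|v|),\qquad |v_0|\le C(1+|v|)|x|.\tag{9}$$

By (6), every $(0,\lambda)$ is a proximal subgradient at $0$. A regular subgradient at $0$ has first component zero, because $f^t(x,0)\le0$ for small $x$ of either sign. By (9), so does every limit of gradients at interior points tending to $0$. This proves (b).

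*Step 4: proof of (c).* Away from $0$ the sum is strongly amenable. Let $t\notin T$, and take a small neighborhood of $0$ that misses the finitely many $S_k$ with $t\in Q(a_k,6r_k)$. Let $z,z'\in D$ lie in it, let $v\in\partial f^t(z)$, and put $d=|z'-z|$. We must show that
$$f^t(z')-f^t(z)-\langle v,z'-z\rangle\ge-C(1+|v|)d^2.\tag{10}$$
For $z=0$ this follows from (b) and (6), so let $z\in\operatorname{int}D$.

If $|x'|>2|x|$, then $|x|\le d$ and $|x'|\le2d$. By (6), $f^t(z')-f^t(z)\ge-Cd^2$ and $|y'-y|\le5d^2$. By (9), $|v_0(x'-x)|\le C(1+|v|)d^2$. These give (10).

If $|x'|\le2|x|$, convexity of $\theta$ bounds the left side of (10) from below by
$$-\mu\big[F_m(z')-F_m(z)-\langle\nabla F_m(z),z'-z\rangle\big].$$
The term $x^N$ contributes at most $C|x|^{N-2}d^2$ to the bracket, which is covered by (9). If $z$ lies in no $S_k$, the contribution of $b$ is $b(z')\le0$.

If $z\in S_k$, the contribution of $b$ is at most $r_kd^2$, by (5) and $b(z')\le b_k(z')$. In this case $\rho(z)\in Q(a_k,5r_k)$, so $|\rho_i(z)-t_i|\ge r_k$ for some $i$. Then (7) gives $r_k\gamma(y_i)\le|v|$, and (8) gives $\mu r_k\le C|v|$. This completes the proof of (10).

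*Step 5: proof of (d).* We claim the following.

> $(*)$ If $t\in Q(a_k,r_k)$, $z=(x_k,y)\in\operatorname{int}D$ and $|\nabla_yf^t(z)|\le k$, then $\langle\nabla^2f^t(z)\zeta,\zeta\rangle\le C-k$ for some $\zeta$ with $|\zeta|\le1+N$.

Since $\gamma(y_i)\ge\gamma(w_k)$, (7) gives $|\rho(z)-t|_\infty\le\epsilon_k\le r_k$. Also $|\rho(z)-\tau_k(y)|_\infty\le r_k$: this is (5) if $z\in S_k$, and otherwise the two vectors are equal. Hence $\tau_k(y)\in Q(a_k,3r_k)$ and $\chi_k=1$ near $y$. Consequently $\nabla b(z)=0$, and the only nonzero second derivative of $b$ at $z$ is $\partial_x^2b=\epsilon_k$.

Choose $j$ with $F_j(z)\ge w_k/(2m)$. Let $\zeta=(1,Nx_k^{N-1}e_j)$ if $j<m$, and $\zeta=(1,0)$ if $j=m$. Then $\zeta$ is orthogonal to $\nabla F_i(z)$ for $i\ne j$, so
$$\langle\nabla^2f^t(z)\zeta,\zeta\rangle=t_j\theta''(F_j(z))N^2x_k^{2N-2}-\mu\big(N(N-1)x_k^{N-2}+\epsilon_k\big).$$
The first term is at most $Cx_k^{N\alpha-2}\le C$, while $\mu\epsilon_k\ge\gamma(w_k)\epsilon_k=k$. This proves $(*)$.

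Now let $t\in T$ and $\lambda\in\mathbb R^{m-1}$. Let $z_k$ minimize $f^t(z)-\langle\lambda,y\rangle$ on the compact simplex $D\cap\{x=x_k\}$. At a relative boundary point of this simplex, the derivative toward the barycenter is $-\infty$. Thus $z_k\in\operatorname{int}D$ and $\nabla_yf^t(z_k)=\lambda$. By (6) and (9),
$$z_k\to0,\qquad f^t(z_k)\to0,\qquad\nabla f^t(z_k)\to(0,\lambda).$$
Prox-regularity at $0$ for $(0,\lambda)$ would bound the Hessians $\nabla^2f^t(z_k)$ uniformly from below for large $k$. This contradicts $(*)$ and (4). □

A function that is not prox-regular may still have locally Lipschitz proximal mappings [5]. In our examples the proximal mappings do detect the failure, while the subdifferential sum formula need not. Recall that
$$P_\nu h(z)=\operatorname*{argmin}_{z'}\Big\{h(z')+\frac1{2\nu}|z'-z|^2\Big\}.$$

**Corollary 3.2.** *Let $T\subset(0,\infty)$ be a $G_\delta$ set, for example the positive irrationals. There are strongly amenable functions $g_1,g_2$ on $\mathbb R^2$, with $0\in\partial g_i(0)$, such that the sums $h_t=tg_1+g_2$, $t>0$, have the following properties.*

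*(a) $\partial h_t=t\,\partial g_1+\partial g_2$ at every point of the common domain.*

*(b) If $t\notin T$, then $h_t$ is prox-regular, and for all small $\nu>0$ the mapping $P_\nu h_t$ is single-valued and Lipschitz near $0$.*

*(c) If $t\in T$, then $h_t$ is not prox-regular at $0$ for $0$, and for all small $\nu>0$ the mapping $P_\nu h_t$ is multivalued at points arbitrarily close to $0$.*

**Proof.** Apply Theorem 3.1 with $m=2$, $\theta(s)=-\sqrt s$, $N=4$, and the cone $\{t_1/t_2\in T\}$. Put $g_i=g(F_i,-x^2)$, where $g(s,s')=\max\{\theta(s),s'\}$. These functions are strongly amenable. They agree with $f_i$ on $D$, so $h_t=tf_1+f_2$.

On $D\setminus\{0\}$ condition (2) still holds and gives (a). Since $\partial g(0,0)=(-\infty,0]\times\{1\}$, formula (3) gives
$$\partial g_1(0)=\{0\}\times(-\infty,0],\qquad\partial g_2(0)=\{0\}\times[0,\infty).$$
So (a) also holds at $0$.

We have $h_t\ge-(1+t)x^2$ everywhere. For small $\nu$, therefore, $P_\nu h_t$ is nonempty-valued and locally bounded, has closed graph, and maps $0$ to $\{0\}$. A prox-bounded function that is prox-regular at $0$ for $0$ has single-valued Lipschitz proximal mappings near $0$ for small $\nu$ [10, Prop. 13.37]. This gives (b).

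Let $t\in T$, and suppose that $P_\nu h_t$ is single-valued, hence continuous, near $0$. Put $z(\xi)=(x(\xi),y(\xi))=P_\nu h_t(\xi,0)$. The vector $v(\xi)=((\xi,0)-z(\xi))/\nu$ is a subgradient at $z(\xi)$, and $|v(\xi)|\le1$ on a small interval $[0,\xi_0]$. By (9) and Theorem 3.1(b), $|\xi-x(\xi)|\le2C\nu|x(\xi)|$. If $2C\nu<1$, this forces $x(\xi_0)>0$. Thus $x(\xi)$ takes the value $x_k$ for every large $k$. At the corresponding points, minimality gives $\nabla^2h_t\succeq-I/\nu$, contrary to $(*)$ and (4). □

The plane cannot be replaced by the line here. For a strongly amenable $f$, (3) shows that each $v\in\partial^\infty f(\bar x)$ satisfies $\langle v,x-\bar x\rangle\le C|x-\bar x|^2$ on $\operatorname{dom}f$ near $\bar x$. If (2) fails on $\mathbb R$, then $\bar x$ is isolated in the common domain, and every weighted sum is prox-regular there.

**Corollary 3.3.** *Let $\omega$ be a modulus of continuity with $\omega(s)/s\to\infty$ as $s\searrow0$. For a suitable admissible $\theta$, the functions in Theorem 3.1 satisfy $|f_i(z)-f_i(z')|\le C\omega(|z-z'|)$ for all $z,z'\in\operatorname{dom}f_i$ near $0$.*

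**Proof.** Choose positive numbers with $\sigma_{j+1}\le\sigma_j/2$ and $\omega(s)\ge(j+2)s$ for $0<s\le\sigma_j$. Let
$$\theta(s)=-\sum_{j\ge1}\sigma_j\big(1-e^{-s/\sigma_j}\big)\qquad(s\ge0).$$
Then $\theta'(0+)=-\infty$ and $0\le s\theta''(s)\le\sum_j\min\{s/\sigma_j,\sigma_j/s\}\le4$, so $\theta$ is admissible. For $\sigma_{j+1}<s\le\sigma_j$ we have $|\theta(s)|\le(j+2)s\le\omega(s)$. The claim follows because $|\theta|$ is concave and increasing and the $F_i$ are locally Lipschitz. □

Without a qualification, the partial sums of a family of pln functions can also be prescribed independently of one another.

**Corollary 3.4.** *Let $\mathcal H$ be any family of nonempty subsets of $\{1,\dots,M\}$ that contains the singletons. There are functions $h_1,\dots,h_M$ on $\mathbb R^2$ such that, for nonempty $I$, the sum $\sum_{i\in I}h_i$ is pln throughout its domain if $I\in\mathcal H$, and is not prox-regular otherwise.*

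**Proof.** Take positive numbers $c_1,\dots,c_M$ that are linearly independent over $\mathbb Q$. Their averages $c_I$ over distinct nonempty sets $I$ are distinct. Apply Theorem 3.1 with $m=2$ and the cone formed by the rays through $(c_I,1)$, $I\notin\mathcal H$. Put $h_i=c_if_1+f_2$. Then $\sum_{i\in I}h_i=|I|(c_If_1+f_2)$. □

## 4. The smoothness threshold

For power functions, Theorem 3.1 allows every Hölder exponent below $1-\alpha$. At the exponent $1-\alpha$ the dependence on the weights disappears.

**Theorem 4.1.** *Let $m\ge2$ and $\theta(s)=-s^\alpha$, with $0<\alpha<1$. Let $F_1,\dots,F_m$ be of class $\mathcal C^{2,1-\alpha}$ near $\bar z\in\mathbb R^n$ and vanish at $\bar z$. Suppose that any $m-1$ of the vectors $\nabla F_i(\bar z)$ are linearly independent. Then the failure set of the functions $\theta\circ F_i$ at $\bar z$ is either empty or all of $(0,\infty)^m$.*

**Proof.** If no nontrivial nonnegative combination of the gradients vanishes, every $f^t$ is strongly amenable at $\bar z$. Otherwise such a combination has all its coefficients positive. Absorbing them into the $F_i$ only rescales the weights, so we may assume $\sum\nabla F_i(\bar z)=0$.

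Property (P) is invariant under $\mathcal C^2$ changes of variables, by [9, Thm. 3.1]. We may therefore take $\bar z=0$, $z=(x,y)\in\mathbb R^{n-m+1}\times\mathbb R^{m-1}$, and $F_i=y_i$ for $i<m$. Write $H=F_m$ and $a_i=-\partial H/\partial y_i$, so that $a_i(0)=1$. We work in a box about $0$ on which $1/2\le a_i\le2$. Put
$$W(x)=H(x,0),\qquad u=\theta\circ W.$$
Points of the common domain satisfy
$$y\ge0,\qquad\sum y_i\le2W(x).\tag{11}$$

We show that $f^t$ has (P) at $0$ if and only if $u$ does. This suffices, since $u$ does not involve $t$. All neighborhoods and constants in Steps 1–3 can be chosen uniformly for $t$ near any given positive weight vector.

*Step 1: minimizing in $y$.* Let $\psi_t(x)=\inf_yf^t(x,y)$, with $y$ ranging over the box. This is $+\infty$ if $W(x)<0$ and $0$ if $W(x)=0$. If $W(x)>0$, the infimum is attained, and the $F_i$ cannot all vanish at a minimizer. Any $m-1$ of their $y$-gradients are independent, so (3) and $\partial\theta(0)=\emptyset$ show that none vanishes there.

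For small $(x,w)$ and bounded $s\in\mathbb R^{m-1}$ define
$$A(x,w,s)=\int_0^1\sum_ia_i(x,\sigma ws)s_i\,d\sigma.$$
Then $H(x,ws)=W(x)-wA(x,w,s)$ and $\partial A/\partial s_i=a_i(x,ws)$. For $w=W(x)>0$ we have
$$f^t(x,ws)=-w^\alpha G(x,w,s),\qquad G=\sum_{i<m}t_is_i^\alpha+t_m(1-A)^\alpha.$$
The equation $\nabla_sG=0$ can be written as
$$s_i=\Big(\frac{t_i}{t_ma_i(x,ws)}\Big)^{1/(1-\alpha)}\big(1-A(x,w,s)\big)\qquad(i<m).\tag{12}$$

This system is $\mathcal C^1$ in all its variables. At $(x,w)=(0,0)$ it is a nonsingular linear system in $s$, whose solution has $s_i>0$ and $\sum s_i<1$. By compactness and the implicit function theorem, for small $(x,w)$ it has exactly one solution $s(x,w)$ in $\{s\ge0,\ \sum s_i\le2\}$. This solution is $\mathcal C^1$, and along it the $s_i$ and $1-A$ stay away from zero.

Put $\Gamma(x,w)=G(x,w,s(x,w))$ and $c(x)=\Gamma(x,W(x))$. Then
$$\psi_t=c\,u,$$
where $c$ is $\mathcal C^1$ and bounded away from zero. The minimizer $y(x)=W(x)s(x,W(x))$ is Lipschitz in $x$. When $W(x)>0$, it is the only critical point of $f^t(x,\cdot)$.

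*Step 2: an estimate for $c$.* The integral formula shows that $\nabla A$ is $(1-\alpha)$-Hölder. For $w\ne0$ we have $A=(H(x,0)-H(x,ws))/w$, and we claim that $|\nabla^2A|\le C|w|^{-\alpha}$.

To check this at $x=\hat x$, split $H$ into its second-order Taylor polynomial at $(\hat x,0)$ and a remainder. The polynomial contributes to $A$ a polynomial with bounded coefficients. The derivatives of the remainder of order $j\le2$, at $(\hat x,0)$ and $(\hat x,ws)$, are $O(|w|^{3-\alpha-j})$. Differentiating the quotient twice gives the claim.

Since $\nabla_sG=0$ along $s(x,w)$,
$$\nabla\Gamma=-\alpha t_m(1-A)^{\alpha-1}\nabla_{(x,w)}A.$$
Hence $\nabla\Gamma$ is also $(1-\alpha)$-Hölder, and $|\nabla^2\Gamma|\le C|w|^{-\alpha}$ for $w\ne0$. Consider the first-order Taylor remainder of $\Gamma$ at a point with $w>0$, for an increment of length $d$. If $d\le w/2$, the Hessian bound makes it at most $Cw^{-\alpha}d^2$ in absolute value. If $d>w/2$, the Hölder bound gives $Cd^{2-\alpha}$, which is again $O(w^{-\alpha}d^2)$. As $W$ is $\mathcal C^2$, we conclude that
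$$|u(x)|\,\big|c(x')-c(x)-\langle\nabla c(x),x'-x\rangle\big|\le C|x'-x|^2\qquad(x\in\operatorname{dom}u).\tag{13}$$
The same estimate then holds with $\psi_t$ and $1/c$ in place of $u$ and $c$.

*Step 3: $\psi_t$ has (P) if and only if $u$ does.* Since $u$ is continuous on its domain, the regular subgradients of $cu$ at $x$ are the vectors $p=c(x)q+u(x)\nabla c(x)$, with $q$ a regular subgradient of $u$ at $x$. If $x$ and $p$ are small, so is $q$. Moreover,
$$\begin{aligned}\psi_t(x')-\psi_t(x)-\langle p,x'-x\rangle={}&c(x')\big[u(x')-u(x)-\langle q,x'-x\rangle\big]\\&+\big(c(x')-c(x)\big)\langle q,x'-x\rangle\\&+u(x)\big[c(x')-c(x)-\langle\nabla c(x),x'-x\rangle\big].\end{aligned}$$
The last two terms are $O(|x'-x|^2)$, by the Lipschitz continuity of $c$ and (13). So (P) passes from $u$ to $\psi_t$, with constants locally uniform in $t$. The converse follows by using $1/c$.

*Step 4: returning to $f^t$.* Suppose that $f^t$ has (P). If $p$ is a regular subgradient of $\psi_t$ at $x$, then $(p,0)$ is one of $f^t$ at $(x,y(x))$. Applying (1) with second point $(x',y(x'))$, and using the Lipschitz continuity of $y(\cdot)$, we obtain (P) for $\psi_t$, and hence for $u$.

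Conversely, suppose that $u$ has (P). Let $v=(p,\lambda)$ be a small regular subgradient of $f^t$ at a point $z=(x,y)$ near $0$.

Assume first that $W(x)=0$, so that $y=0$. Then $\nabla W(x)=0$, for otherwise all $m$ gradients would be independent and (3) would give $\partial f^t(z)=\emptyset$. By (11), $|y'|\le C|x'-x|^2$ on the common domain. It follows that $p$ is a regular subgradient of $\psi_t$ at $x$. Property (P) for $\psi_t$ now gives
$$f^t(z')\ge\psi_t(x')\ge f^t(z)+\langle v,z'-z\rangle-C|z'-z|^2.$$

Assume next that $W(x)>0$. By (3), all $F_i(z)$ are positive. With $\mu_i=t_i\gamma(F_i(z))$ and $a_i=a_i(z)$, we have $v=-\sum\mu_i\nabla F_i(z)$ and $\lambda_i=a_i\mu_m-\mu_i$. We lower the weights so that $y$ becomes the minimizer. Define
$$\mu_m'=\min\Big\{\mu_m,\ \min_{i<m}\frac{\mu_i}{a_i}\Big\},\qquad \mu_i'=a_i\mu_m'\quad(i<m),\qquad t_i'=\frac{\mu_i'}{\gamma(F_i(z))}.$$
Then $0\le\mu_i-\mu_i'\le5|\lambda|$ for all $i$. Thus $t'\le t$, the vector $t'$ is close to $t$, and $|\nabla f^{t'}(z)-v|\le C|\lambda|$.

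By construction $\nabla_yf^{t'}(z)=0$. Step 1 gives $f^{t'}(z)=\psi_{t'}(x)$ and $\nabla f^{t'}(z)=(\nabla\psi_{t'}(x),0)$. By the uniformity in Step 3,
$$f^{t'}(z')\ge\psi_{t'}(x')\ge f^{t'}(z)+\langle\nabla f^{t'}(z),z'-z\rangle-C|z'-z|^2.$$
By convexity of $\theta$, the function $\sum(t_i-t_i')\,\theta\circ F_i$ satisfies the corresponding inequality at $z$, for $z'$ in the common domain, with constant $C\sum(\mu_i-\mu_i')$. Adding the two inequalities gives (1) for $f^t$, with $r$ independent of $z$ and $v$. □

The theorem depends on keeping the outer function fixed. For general strongly amenable summands, even analytic inner mappings allow every $G_\delta$ cone. Indeed, in Theorem 3.1 the first $m-1$ summands are convex and $\nabla^2F_m(0)=0$. Let $\Phi(z)=z+|z|^2e$, where $e$ is the unit vector in the direction of $y_1$. The Hessian of $F_m\circ\Phi$ at $0$ is $-2I$, so this function is concave near $0$. Since $\theta$ is convex and nonincreasing near $0$, the function $f_m\circ\Phi$ is convex near $0$. Thus $f_m$ is locally a convex function composed with the analytic diffeomorphism $\Phi^{-1}$.

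For power functions, Theorems 3.1 and 4.1 combine as follows.

**Corollary 4.2.** *Fix $m\ge2$, $0<\alpha<1$ and $0<\beta\le1$. Consider systems $f_i=-F_i^\alpha$ on $\mathbb R^m$ with $F_i\in\mathcal C^{2,\beta}$, $F_i(0)=0$, and any $m-1$ of the vectors $\nabla F_i(0)$ independent. If $\beta<1-\alpha$, their failure sets at $0$ are exactly the $G_\delta$ cones in $(0,\infty)^m$. If $\beta\ge1-\alpha$, every such failure set is empty or equal to $(0,\infty)^m$.*
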